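# Sharp Conditions for Sign Consistency of High-Dimensional LAD Regression with Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when Lasso-penalized least absolute deviations (LAD) regression recovers the signs of $s$ nonzero coefficients among $p\ge n$, with no moment condition on the errors. For bounded fixed designs and a locally Lipschitz error density, we give a deterministic criterion that is sufficient and almost necessary whenever $s^2\log p\le cn$. The usual irrepresentable condition is its linearization. We show that this condition guarantees sign consistency up to sparsity of order $(n/\log p)^{\alpha/(2\alpha+1)}$ and no further, where $\alpha$ is the order of flatness of the density at zero. The exponent is $2/5$ for normal and Cauchy errors and $1/3$ for double exponential errors. This corrects the sparsity range in the selection theorem of Gao and Huang (2010), allows larger $p$, and lowers the required signal strength by a factor of up to $\sqrt s$. For designs with independent, bounded, symmetric entries, we obtain the exact threshold $n=\pi s\log p$, attained at signal strength of order $\sqrt{\log p/n}$.

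**Key words and phrases:** High-dimensional model, irrepresentable condition, Lasso, median regression, sharp threshold, sign consistency.

## 1. Introduction

Suppose that
$$y=X\beta_0+\varepsilon, \tag{1.1}$$
where $X$ is an $n\times p$ matrix with columns $x_j$, and $\beta_0$ has $s$ nonzero entries, $1\le s<p$. The LAD-Lasso estimator $\hat\beta_n$ minimizes
$$L_n(\beta)=\|y-X\beta\|_1+\lambda_n\|\beta\|_1,\qquad\lambda_n>0. \tag{1.2}$$
When there are several minimizers, we take the one of smallest Euclidean norm. We write
$$\lambda=\lambda_n/n,\qquad r_n=\sqrt{n^{-1}\log\max(n,p)},$$
and ask when $\hat\beta_n$ has the same sign vector as $\beta_0$.

For the least squares (LS) Lasso this question is well understood. Zhao and Yu (2006) identified the irrepresentable condition as essentially the exact requirement on the design. Wainwright (2009) showed that coefficients of order $r_n$ can be recovered, and found the threshold $n=2s\log(p-s)$ for standard Gaussian designs.

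Less is known for the LAD-Lasso. Theorem 5 of Gao and Huang (2010) asserts sign consistency under the irrepresentable condition for $s=O(n^{c_1})$ with $c_1<1/2$. It requires $\log p=o(\sqrt n)$ and coefficients much larger than $\sqrt s\,r_n$. Belloni and Chernozhukov (2011) and Wang (2013) obtained the $\ell_2$ rate $\sqrt s\,r_n$, which permits selection by thresholding at that level. Fan, Fan and Barut (2014) proved sign consistency for weighted $\ell_1$-penalized quantile regression. For equal weights and bounded covariates, their conditions entail $s^3\log^2n=o(n)$ and coefficients much larger than $\sqrt s\,\lambda$.

Other results rely on a smooth loss. Li, Scarlett, Ravikumar and Cevher (2015) reach $s^2\log p=o(n)$ under mutual incoherence, with coefficients of order $\sqrt s\,\lambda$. Tan, Wang and Zhou (2022) reach coefficients of order $r_n$ by smoothing the quantile loss and using a concave penalty. They require $\max(s^2\log p,\,s^{8/3}/\log p)=O(n)$.

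These works give sufficient conditions. We obtain matching sufficient and necessary conditions for the estimator (1.2) itself. One consequence is that Theorem 5 of Gao and Huang (2010) fails in part of its stated range, even for normal errors. Our main tool is a conditional expectation identity for the residual signs. It shows that the LAD score at the estimate concentrates essentially as it would at a fixed point, so the usual empirical process remainder does not appear.

Section 2 gives a coordinatewise estimation bound, and Section 3 contains the selection results. Examples and comparisons are in Section 4, remarks in Section 5, and proofs in Section 6.

## 2. Estimation Properties of the LAD-Lasso

Let $A_1=\{j:\beta_{0j}\ne0\}$ and $\Sigma=X'X/n$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The design is fixed except in Theorem 5. The first two conditions are those of Gao and Huang (2010).

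**(A1)** The errors are i.i.d. with distribution function $F$ and median 0. Near 0 they have a continuous positive density $f$.

**(A2)** $|x_{ij}|\le b_0$ and $\|x_j\|_2^2=n$ for all $i,j$.

Put $f_0=f(0)$. Fix $t_0>0$ such that $8f_0t_0\le1$, and such that $f$ is continuous with $f_0/2\le f\le2f_0$ on a neighborhood of $[-t_0,t_0]$. Define
$$\psi(t)=E\,\mathrm{sign}(t-\varepsilon_1),$$
applied to vectors entrywise. Then $\psi(0)=0$, and on $[-t_0,t_0]$,
$$\psi=2F-1,\qquad f_0\le\psi'\le4f_0,\qquad|\psi|\le1/2. \tag{2.1}$$

**(A3)** For some $\alpha,L>0$, with $\bar\alpha=\min(\alpha,1)$, all $t,u\in[-t_0,t_0]$ satisfy $|f(t)-f_0|\le L|t|^\alpha$ and $|f(t)-f(u)|\le L|t-u|^{\bar\alpha}$.

**(B1)** For some $c_*>0$, $\|Xd\|_2^2\ge c_*n\|d_{A_1}\|_2^2$ whenever $\|d_{A_1^c}\|_1\le3\|d_{A_1}\|_1$.

**(B2)** For some $K\ge1$ there is a matrix $\Theta$ with $\|\Theta\|_\infty\le K$ such that every entry of $\Theta\Sigma-I$ is at most $K/s$ in absolute value.

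(B1) is the restricted eigenvalue condition of Bickel, Ritov and Tsybakov (2009). (B2) asks for an approximate inverse, as in van de Geer, Bühlmann, Ritov and Dezeure (2014). With $\Theta=I$ it is a coherence condition of the kind used by Lounici (2008).

The letters $c$ and $C$ denote small and large positive constants that depend only on $F$ and on the constants in the assumptions other than $K$.

**Theorem 1.** *Assume (A1)–(A3), (B1) and (B2). If $\lambda\ge Cr_n$ and $s^{1+\bar\alpha}\lambda^{2\bar\alpha}\le c$, then with probability at least $1-n^{-2}$,*
$$\|\hat\beta_n-\beta_0\|_1\le Cs\lambda,\qquad\|\hat\beta_n-\beta_0\|_\infty\le CK\lambda .$$

The $\ell_1$ bound, and the $\ell_2$ bound obtained by interpolation, have the known order. The point of the theorem is the second inequality. For a Lipschitz density it gives the coordinatewise rate $r_n$ of the LS-Lasso whenever $sr_n\le c$, without smoothing or moment conditions.

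## 3. Model Selection Consistency of the LAD-Lasso

Let $X_1$ and $\beta_{10}$ be the parts of $X$ and $\beta_0$ indexed by $A_1$. Put
$$z=\mathrm{sign}(\beta_{10}),\quad b_{n1}=\min_{j\in A_1}|\beta_{0j}|,\quad\Sigma_{11}=X_1'X_1/n,\quad\theta_j=\Sigma_{11}^{-1}X_1'x_j/n .$$
We write $\beta=_s\beta_0$ when the two sign vectors agree. In place of (B1) and (B2) we need only the following condition.

**(C1)** The smallest eigenvalue of $\Sigma_{11}$ is at least $c_*>0$.

**Definition 1** (Zhao and Yu (2006)). The *strong irrepresentable condition* is that $\max_{j\notin A_1}|\theta_j'z|\le1-\delta$ for a constant $\delta>0$.

**Definition 2.** Let $d^*\in\mathbb R^s$ solve
$$X_1'\psi(X_1d^*)=-\lambda_nz. \tag{3.1}$$
The *selection margin* is $\Delta=\min(\Delta_1,\Delta_2)$, where
$$\Delta_1=\min_{j\in A_1}z_j(\beta_{0j}+d_j^*),\qquad\Delta_2=\lambda-\max_{j\notin A_1}n^{-1}|x_j'\psi(X_1d^*)| .$$

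The margin is nonrandom. If $\psi$ were linear, the inequality $\Delta_2\ge\delta\lambda$ would be Definition 1. Let $\omega$ be the modulus of continuity of $f$ on $[-t_0,t_0]$.

**Theorem 2.** *Assume (A1), (A2), (C1), and*
$$r_n\le\lambda\le c/s,\qquad\sqrt s\,\omega(\sqrt s\,r_n)\le c. \tag{3.2}$$
*Then (3.1) has a unique solution, and with probability at least $1-3n^{-2}$ the following hold.*

*(a) If $\Delta>Cr_n$, then $\hat\beta_n=_s\beta_0$ and $\max_{j\in A_1}|\hat\beta_{nj}-\beta_{0j}-d_j^*|\le Cr_n$.*

*(b) If $\Delta<-Cr_n$, then $\hat\beta_n\ne_s\beta_0$.*

For a Lipschitz density, the second condition in (3.2) follows from the first, after adjusting $c$. Sign recovery is then decided by $\Delta$, outside a window of the size of the noise, throughout the range $sr_n\le c$. The next two theorems determine when the irrepresentable condition can be used in place of $\Delta$.

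**Theorem 3.** *Assume (A1)–(A3), (C1), the strong irrepresentable condition, and $\lambda\ge Cr_n$. Then $P(\hat\beta_n=_s\beta_0)\to1$ in each of the following cases.*

*(a) $s^{2\alpha+1}\lambda^{2\alpha}\to0$ and $b_{n1}\ge\lambda(1+\|\Sigma_{11}^{-1}z\|_\infty)/f_0$.*

*(b) $\max_{j\notin A_1}\|\theta_j\|_1=O(1)$, $s^{1+\bar\alpha}\lambda^{2\bar\alpha}\to0$, and $b_{n1}\ge\lambda(1+\|\Sigma_{11}^{-1}\|_\infty)/f_0$.*

Case (b) covers mutual incoherence, which is the condition $\max_{j\notin A_1}\|\theta_j\|_1\le1-\delta$. With $\lambda$ of order $r_n$, neither sparsity range can be enlarged.

**Theorem 4.** *Assume (A1) and that, for constants $\alpha,L_1,L_2>0$,*
$$L_1t^{1+\alpha}\le|\psi(t)-2f_0t|\le L_2t^{1+\alpha},\qquad0<t\le t_0. \tag{3.3}$$
*Let $p\ge n$, $\log p=o(n)$, $s\to\infty$, $s\le n/5$ and $z=-(1,\dots,1)'$. In each case below there are designs satisfying (A2), with $b_0$ independent of $n$ and $\Sigma_{11}=I$, for which*
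$$P\big(\text{for some }\lambda_n>0,\text{ some minimizer }\beta\text{ of }L_n\text{ has }\beta=_s\beta_0\big)\to0,$$
*whatever the magnitudes of the nonzero coefficients.*

*(a) $s^{2\alpha+1}r_n^{2\alpha}\to\infty$. Here the designs have $\theta_j'z=0$ for all $j\notin A_1$.*

*(b) $s^{1+\bar\alpha}r_n^{2\bar\alpha}\to\infty$. Here the designs have $\theta_j=0$ for all $j\notin A_1$.*

Theorem 4 concerns the worst bounded designs. Typical bounded designs allow almost linear sparsity.

**Theorem 5.** *Let the $x_{ij}$ be i.i.d. and independent of the errors, with a fixed symmetric law of variance one supported in $[-b_0,b_0]$. Assume (A1), with $f$ positive and absolutely continuous on $\mathbb R$ and $I_f=\int(f')^2/f<\infty$. Let $p\ge n$, $s\to\infty$ and $n^{-1}s\log p\to\gamma\in[0,\infty)$.*

*(a) If $\gamma<1/\pi$, take $\lambda_n=\kappa\sqrt{2n\log p}$ with $\kappa>1$ and $\kappa^2\gamma<1/\pi$. There is a constant $A$ such that, if $b_{n1}>A\lambda$,*
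$$P\big(\hat\beta_n=_s\beta_0,\ \|\hat\beta_n-\beta_0\|_\infty\le A\lambda\big)\to1 .$$

*(b) If $\gamma>1/\pi$, then $P(\hat\beta_n=_s\beta_0)\to0$ for every nonrandom sequence $\lambda_n$, whatever the magnitudes of the nonzero coefficients.*

The threshold $n=\pi s\log p$ does not depend on the error law. It is $\pi/2$ times the threshold of Wainwright (2009) for the LS-Lasso.

## 4. Examples and Comparisons

The error laws in Table 1 satisfy (A3) and (3.3) with the same $\alpha$, so Theorems 3 and 4 match for them.

**Table 1.** The exponent $\nu$ of the critical sparsity $(n/\log p)^\nu$, for $p\ge n$.

| Error density | $\alpha$ | Strong irrepresentable condition | Mutual incoherence |
|---|---|---|---|
| Normal, Cauchy, $t$, logistic | 2 | $2/5$ | $1/2$ |
| Double exponential, or smooth with $f'(0)\ne0$ | 1 | $1/3$ | $1/2$ |
| $f_0-\lvert t\rvert^\alpha$ near 0 | $\alpha<1$ | $\alpha/(2\alpha+1)$ | $\alpha/(\alpha+1)$ |

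Gao and Huang (2010) take $s=O(n^{c_1})$, $b_{n1}\ge M_0n^{-(1-c_2)/2}$ and $\log p=O(n^{c_3})$. Under (A1), (A2), a sparse Riesz condition and the strong irrepresentable condition, they assert sign consistency for
$$c_3<\min\{c_2-c_1,\ 1-2c_1,\ 1/2\}.$$
Under (A3), Theorem 3(a) gives it for
$$0<c_3<\min\{c_2-c_1,\ 1-(2+1/\alpha)c_1\},$$
because $\|\Sigma_{11}^{-1}z\|_\infty\le\sqrt s/c_*$. The restriction $c_3<1/2$ disappears. The first term improves to $c_2$ when $\|\Sigma_{11}^{-1}z\|_\infty$ is bounded, and the second is optimal by Theorem 4.

The change in the second term is unavoidable under their full set of assumptions. When $p=n$, the designs in Theorem 4 can be chosen to satisfy their sparse Riesz condition, as the end of its proof shows. Thus normal errors, $p=n$, $s=\lfloor n^{0.45}\rfloor$ and $\beta_{10}=-(1,\dots,1)'$ give a counterexample to their Theorem 5. The last row of Table 1 gives one for every $c_1\in(0,1/2)$, so a condition such as (A3) is needed.

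Our theorems use no upper eigenvalue condition, which matters for large $p$. Their sparse Riesz condition bounds the squared operator norm of any $n$ columns by $c^*n$. For each unit vector $v$, fewer than $n$ columns can then have $(x_j'v)^2>c^*$. If $v$ is uniform on the sphere, the probability of this inequality is the same for all columns and tends to $P(\chi_1^2>c^*)>0$. Their condition therefore forces $p=O(n)$, whereas Theorems 1–3 do cover exponentially large $p$.

## 5. Concluding Remarks

The penalty moves the fitted values away from the conditional medians, and the LAD score responds to that shift through the nonlinear function $\psi$. This explains why the irrepresentable condition ceases to suffice as $s$ grows, and why the critical sparsity depends on the shape of the density.

We have not determined the constants at the boundaries in Table 1, or the recovery probability when $|\Delta|\le Cr_n$. Correlated random designs, heteroscedastic errors and data-driven penalties also remain to be studied.

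## 6. Proofs

The arguments have three parts.

*Step 1.* We reduce sign recovery to a problem in the active coordinates, by the primal-dual witness method of Wainwright (2009).

*Step 2.* We find the law of each observation given the fit and the residual signs. This rests on the invariance noted by Koenker and Bassett (1978): moving a response without crossing the fit leaves the fit unchanged.

*Step 3.* We use this law to bound the centered score by a conditional expectation of sums of independent variables.

Besides symmetrization and the inequalities of Hoeffding, Azuma, Bernstein and Khintchine, we use the following known results.

**Lemma 1.**

*(i) (Ledoux and Talagrand (1991), Theorem 4.12.) Let $\mu_i$ be independent symmetric signs, let $\phi_i$ be 1-Lipschitz with $\phi_i(0)=0$, and let $T\subset\mathbb R^n$ be bounded. For $k\ge1$, the $L_k$ norm of $\sup_{t\in T}|\sum\mu_i\phi_i(t_i)|$ is at most twice that of $\sup_{t\in T}|\sum\mu_it_i|$.*

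*(ii) (Dembo and Zeitouni (1998), Theorem 3.7.1.) Let $S_N$ be a sum of $N$ independent copies of a bounded centered variable with variance one. If $u\to\infty$ and $u=o(\sqrt N)$, then $\log P(S_N\ge u\sqrt N)\sim-u^2/2$.*

*(iii) (Massart (1990).) The empirical distribution function $F_N$ of $N$ independent draws from $F$ satisfies $P(\sqrt N\sup|F_N-F|>u)\le2e^{-2u^2}$.*

*(iv) (Vershynin (2018), Theorem 4.4.5.) A matrix with at most $n$ rows and at most $n$ columns, whose entries are independent, centered and bounded by $b_0$, has operator norm at most $Cb_0\sqrt n$ with probability at least $1-2e^{-n}$.*

We also use a *locality principle*. Suppose that $\tilde d$ is the minimizer of a convex function nearest to a given point, and that a second convex function differs from the first by a constant near $\tilde d$. Then $\tilde d$ is also the nearest minimizer of the second function. This follows from the fact that local minima of convex functions are global, applied first to the function and then to the distance on its set of minimizers.

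A *sign vector* of $v\in\mathbb R^n$ is any $a\in[-1,1]^n$ with $a_i=\mathrm{sign}(v_i)$ whenever $v_i\ne0$. Define
$$H(d)=\|\varepsilon-X_1d\|_1+\lambda_nz'd,\qquad d\in\mathbb R^s .$$
If $H$ has a minimizer, let $\tilde d$ be the one nearest to $-\beta_{10}$, and put $\tilde\beta=(\beta_{10}+\tilde d,0)$. A *certificate* is a sign vector $a$ of $\varepsilon-X_1\tilde d$ with $X_1'a=\lambda_nz$. One exists by the optimality of $\tilde d$.

**Lemma 2.**

*(i) If $\tilde\beta=_s\beta_0$ and some certificate has $\max_{j\notin A_1}|x_j'a|<\lambda_n$, then $\hat\beta_n=\tilde\beta$.*

*(ii) If $\hat\beta_n=_s\beta_0$, then $H$ has a minimizer, $\hat\beta_n=\tilde\beta$, and some certificate has $\max_{j\notin A_1}|x_j'a|\le\lambda_n$.*

**Proof.** On the open set where $\mathrm{sign}(\beta_{10}+d)=z$, the functions $H(d)$ and $L_n(\beta_{10}+d,0)$ differ by a constant. In (i), every $\beta$ satisfies
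$$L_n(\beta)\ge a'(y-X\beta)+\lambda_n\|\beta\|_1\ge a'y+\sum_{j\notin A_1}(\lambda_n-|x_j'a|)|\beta_j|,$$
with equality at $\tilde\beta$. So all minimizers of $L_n$ vanish off $A_1$, and locality gives $\hat\beta_n=\tilde\beta$. In (ii), locality gives the first two claims, and the Karush–Kuhn–Tucker conditions for $L_n$ supply the certificate. ∎

**Lemma 3.** *Let $V_1,\dots,V_n$ be independent, and let $Y_i$ be a real function of $V_i$. Let $Z$ be a fixed matrix, and $Q$ a proper closed convex function with bounded domain. Let $\bar d$ be the minimizer of $\|Y-Zd\|_1+Q(d)$ nearest to a fixed point. Put $t=Z\bar d$ and $\sigma=\mathrm{sign}(Y-t)$. For bounded $g$,*
$$E\big[g(V_i)\mid\bar d,\sigma,(V_k)_{k\ne i}\big]=\begin{cases}g_i^{\pm}(t_i)&\text{if }\sigma_i=\pm1,\\ E[g(V_i)\mid Y_i]&\text{if }\sigma_i=0,\end{cases}$$
*where $g_i^\pm(\tau)=E[g(V_i)\mid\pm(Y_i-\tau)>0]$.*

**Proof.** The vector $\bar d$ is measurable, being the limit of the minimizers obtained by adding a vanishing quadratic penalty. Fix $(V_k)_{k\ne i}$, so that $T=(\bar d,\sigma)$ is a function of $Y_i$.

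Suppose that some value of $Y_i$ gives $\sigma_i=1$ and $t_i=\tau$. Replacing it by any other value above $\tau$ changes the criterion by a constant near $\bar d$. By locality, $T$ is unchanged. Any two half-lines obtained in this way overlap, so they give the same $T$ and the same $\tau$.

Hence the values of $Y_i$ that give $\sigma_i=1$, if there are any, form one half-line $(\tau,\infty)$, on which $T$ is constant and $t_i=\tau$. Observing that value of $T$ is the same as observing $Y_i>\tau$. The case $\sigma_i=-1$ is symmetric. When $\sigma_i=0$, $T$ determines $Y_i=t_i$. ∎

Put $\rho=t_0/b_0$, so that $\|d\|_1\le\rho$ implies $\|Xd\|_\infty\le t_0$.

**Lemma 4.** *Assume (A1) and (A2). In Lemma 3 take $Y=\varepsilon$ and $Z=X$ or $X_1$, and let the domain of $Q$ lie in $\{\|d\|_1\le\rho\}$. There is an absolute constant $C_0$ such that, for each nonrandom $w\in\mathbb R^n$, with probability at least $1-\max(n,p)^{-3}$,*
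$$|w'(a+\psi(t))|\le C_0\sqrt n\,r_n\|w\|_2\quad\text{for every sign vector }a\text{ of }\varepsilon-t. \tag{6.1}$$

**Proof.** Write $\varepsilon_i=F^{-1}((1+U_i)/2)$ with the $U_i$ independent and uniform on $(-1,1)$. For $|\tau|\le t_0$ we have $\mathrm{sign}(\varepsilon_i-\tau)=\mathrm{sign}(U_i-\psi(\tau))$.

Let $q_i=\psi(t_i)$, $I_i=1\{\sigma_i=0\}$ and $T=(\bar d,\sigma)$. By Lemma 3, given $T$, the variable $U_i$ is uniform between $q_i$ and $\sigma_i$ if $\sigma_i=\pm1$. It equals $q_i$ if $\sigma_i=0$. In the first case its first two conditional moments are $(\sigma_i+q_i)/2$ and $(1+\sigma_iq_i+q_i^2)/3$. Therefore
$$a_i+q_i=E[2U_i\mid T]+(a_i-q_i)I_i,\qquad(1-q_i^2)I_i=E[1-3U_i^2+2q_iU_i\mid T]. \tag{6.2}$$

Since $|q_i|\le1/2$, we have $|a_i-q_i|\le2(1-q_i^2)$. So (6.2) gives $|w'(a+q)|\le E[W\mid T]$ for every $a$, where
$$W=2\Big|\sum w_iU_i\Big|+2\Big|\sum|w_i|(1-3U_i^2)\Big|+4\sup_{\|d\|_1\le\rho}\Big|\sum|w_i|U_i\,\psi((Zd)_i)\Big| .$$

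Take $k=3\log\max(n,p)$. The first two sums have independent, centered, bounded terms, so their $L_k$ norms are at most an absolute multiple of $\sqrt k\|w\|_2$.

For the supremum, write $U_i=\mu_i|U_i|$ and condition on the $|U_i|$. By (2.1), $\psi$ is $4f_0$-Lipschitz on $[-t_0,t_0]$, and we may take it to be constant on each side of this interval. Lemma 1(i) and Khintchine's inequality bound the $L_k$ norm of the supremum by
$$8f_0\rho\,\Big\|\max_j\Big|\sum_i\mu_i|w_i|x_{ij}\Big|\Big\|_{L_k}\le8f_0t_0\,p^{1/k}\sqrt k\,\|w\|_2\le2\sqrt k\,\|w\|_2 .$$

Conditional expectation does not increase the $L_k$ norm. By Markov's inequality, $E[W\mid T]$ exceeds $\exp(1)\|W\|_{L_k}$ with probability at most $\exp(-k)$. ∎

In the setting of Lemma 4, optimality provides a sign vector $a$ with $Z'a\in\partial Q(\bar d)$, so that $t'a\ge Q(\bar d)-Q(0)$. With $e=a+\psi(t)$, (2.1) then gives
$$f_0\|t\|_2^2\le t'\psi(t)\le\|\bar d\|_1\|Z'e\|_\infty+Q(0)-Q(\bar d). \tag{6.3}$$

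Write $R(t)=\psi(t)-2f_0t$. Under (A3), any vector with $\|t\|_\infty\le t_0$ satisfies
$$\|R(t)\|_2\le2L\|t\|_\infty^\alpha\|t\|_2,\qquad\|R(t)\|_1\le2Ln\,(\|t\|_2^2/n)^{(1+\bar\alpha)/2}. \tag{6.4}$$

**Proof of Theorem 1.** Take $Z=X$, and let $Q(d)=\lambda_n\|\beta_0+d\|_1$ on $\{\|d\|_1\le\rho\}$ and $Q=\infty$ elsewhere. Choose the minimizer $\bar d$ nearest to $-\beta_0$. Applying Lemma 4 to the $p$ columns gives $\|X'e\|_\infty\le C_0nr_n\le\lambda_n/2$ with probability at least $1-n^{-2}$. On this event, (6.3) yields
$$f_0\|t\|_2^2\le\tfrac32\lambda_n\|\bar d_{A_1}\|_1-\tfrac12\lambda_n\|\bar d_{A_1^c}\|_1 .$$
Thus (B1) applies, and it gives $\|\bar d\|_1\le6s\lambda/(f_0c_*)$ and $\|t\|_2^2\le Cns\lambda^2$.

Since $(s\lambda)^{2\bar\alpha}\le c$, we have $\|\bar d\|_1<\rho$. Hence $\bar d=\hat\beta_n-\beta_0$ by locality, and $\|X'a\|_\infty\le\lambda_n$. By (6.4), $\|R(t)\|_1\le C\lambda_n$. The identity
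$$2f_0\Sigma\bar d=n^{-1}X'(e-a-R(t))$$
now shows that $\|\Sigma\bar d\|_\infty\le C\lambda$. Finally, $\bar d=\Theta\Sigma\bar d+(I-\Theta\Sigma)\bar d$, and (B2) bounds both terms by $CK\lambda$ in the maximum norm. ∎

**Proof of Theorem 2.**

*The population solution.* The convex function $\Psi(\tau)=E(|\varepsilon_1-\tau|-|\varepsilon_1|)$ has subgradient $\psi(\tau)$. So every solution of (3.1) minimizes
$$\bar H(d)=\sum_i\Psi((X_1d)_i)+\lambda_nz'd .$$
Let $d^*$ minimize $\bar H$ on $\{\|d\|_1\le\rho\}$, and put $t^*=X_1d^*$. From $\bar H(d^*)\le0$ and (2.1) we get $f_0\|t^*\|_2^2/2\le\lambda_n\|d^*\|_1$. By (C1), $\|X_1d\|_2^2\ge c_*n\|d\|_1^2/s$ for all $d$. Hence
$$\|d^*\|_1\le Cs\lambda<\rho,\qquad\|t^*\|_\infty\le Cs\lambda,\qquad\|t^*\|_2^2\le Cns\lambda^2. \tag{6.5}$$
So $d^*$ is interior and solves (3.1). It is the only solution, because $\bar H$ is convex and is strictly convex near $d^*$.

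*The event.* Let $D=\mathrm{diag}(2f(t_i^*))$ and $\Gamma=X_1'DX_1$, and define
$$w(v)=X_1\Gamma^{-1}v\quad(v\in\mathbb R^s),\qquad w_j=x_j-X_1\Gamma^{-1}X_1'Dx_j\quad(j\notin A_1).$$
We have $w_j'DX_1=0$, and hence $w_j'Dw_j\le x_j'Dx_j$. Since $f_0I\preceq D\preceq4f_0I$,
$$\|w(v)\|_2\le C\|v\|_2/\sqrt n,\qquad\|w_j\|_2\le2\sqrt n. \tag{6.6}$$

Apply Lemma 4 with $Z=X_1$ and $Q(d)=\lambda_nz'd$ on $\{\|d\|_1\le\rho\}$, choosing the minimizer nearest to $-\beta_{10}$. Use it for the columns of $X_1$, for the $w_j$, and for $w(v)$ with $v$ a row of $X_1$ or a coordinate vector. These are at most $n+2p$ nonrandom vectors, so (6.1) holds for all of them with probability at least $1-3n^{-2}$. We work on this event.

By (6.3) and (C1), $\|\bar d\|_1\le(C_0+1)s\lambda/(f_0c_*)<\rho$. So $\bar d=\tilde d$ by locality.

*Comparison with the population solution.* Let $a$ be any certificate, and put $e=a+\psi(t)$ and $u=t-t^*$. Write
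$$\psi(t)-\psi(t^*)=Du+\zeta,\qquad\|\zeta\|_2\le2\omega(\|u\|_\infty)\|u\|_2 .$$
By (3.1), $X_1'(a+\psi(t^*))=0$, so $X_1'(Du+\zeta)=X_1'e$. Multiplying by $\tilde d-d^*$ and using (2.1) and (C1), we get
$$f_0\|u\|_2^2\le\|\tilde d-d^*\|_2\|X_1'e\|_2\le\frac{\|u\|_2}{\sqrt{c_*n}}\,C_0\sqrt s\,nr_n .$$
Thus $\|u\|_2\le C\sqrt{ns}\,r_n$. The same equation gives
$$v'(\tilde d-d^*)=w(v)'(e-\zeta),\qquad v\in\mathbb R^s. \tag{6.7}$$

Put $\eta=\|\zeta\|_2/(\sqrt n\,r_n)$. The rows of $X_1$ have norm at most $b_0\sqrt s$. Taking them for $v$ in (6.7), and using (6.1) and (6.6), gives
$$\|u\|_\infty\le C\sqrt s\,r_n(1+\eta).$$
A modulus of continuity on an interval satisfies $\omega(kh)\le(1+k)\omega(h)$. Therefore
$$\eta\le C\sqrt s\,\omega(\|u\|_\infty)\le C\sqrt s\,\omega(\sqrt s\,r_n)(1+\eta).$$
By (3.2), $\eta\le1$ when $c$ is small enough. Taking coordinate vectors in (6.7) now gives
$$\|\tilde d-d^*\|_\infty\le Cr_n. \tag{6.8}$$

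For $j\notin A_1$, the vector $x_j-w_j$ lies in the column space of $X_1$, and $w_j'Du=0$. Hence
$$|x_j'(a+\psi(t^*))|=|w_j'(a+\psi(t^*))|=|w_j'(e-\zeta)|\le Cnr_n. \tag{6.9}$$

If $\Delta>Cr_n$, then (6.8) and (6.9) verify the conditions of Lemma 2(i), which proves (a). If $\hat\beta_n=_s\beta_0$, then (6.8) and (6.9), applied to the certificate of Lemma 2(ii), give $\Delta\ge-Cr_n$. This proves (b). ∎

**Proof of Theorem 3.** The rate condition in (a) implies the one in (b), which implies (3.2) for large $n$. With $R^*=R(t^*)$, equation (3.1) gives
$$2f_0d^*=-\Sigma_{11}^{-1}\big(\lambda z+n^{-1}X_1'R^*\big),\qquad n^{-1}x_j'\psi(t^*)=-\lambda\theta_j'z+n^{-1}(x_j-X_1\theta_j)'R^* .$$

In case (a), (6.4) and (6.5) give $\|R^*\|_2\le C(s\lambda)^\alpha\lambda\sqrt{ns}=o(\lambda\sqrt n)$. Also $\|x_j-X_1\theta_j\|_2\le\sqrt n$, and the columns of $X_1\Sigma_{11}^{-1}$ have norm at most $\sqrt{n/c_*}$. Hence
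$$\Delta_2\ge(\delta-o(1))\lambda,\qquad2f_0\|d^*\|_\infty\le\lambda\big(\|\Sigma_{11}^{-1}z\|_\infty+o(1)\big).$$

In case (b), (6.4) and (6.5) give $\|R^*\|_1=o(\lambda_n)$. Also $\|x_j-X_1\theta_j\|_\infty\le b_0(1+\|\theta_j\|_1)=O(1)$. Hence
$$\Delta_2\ge(\delta-o(1))\lambda,\qquad2f_0\|d^*\|_\infty\le(1+o(1))\lambda\|\Sigma_{11}^{-1}\|_\infty .$$

In both cases $\Delta\ge\lambda\min(\delta,1/f_0)/2$ for large $n$, and Theorem 2(a) applies. ∎

**Proof of Theorem 4.**

*The active columns.* Let $N=\lfloor n/5\rfloor$, $\eta=\psi(t_0)/3$ and $h_0=3(2L_2/L_1)^{1/\alpha}$. For large $n$ we can choose the following disjoint sets of rows:

- $G_0,G_2,G_3$, each of size $N$;
- $J_3,\dots,J_s$, each of size $\lfloor N/s\rfloor$;
- $G_1$, of size $\lceil n/(\eta^2s)\rceil$ in case (a) and $\lfloor n/h_0^2\rfloor$ in case (b).

Put $h_k=\sqrt{n/|G_k|}$ and $g_k=h_k1_{G_k}$ for $k=1,2,3$. For large $n$ we have $h_2\le3\le h_0\le h_1\le\eta\sqrt s$. In case (a), $h_1^2\ge\eta^2s/2$. In case (b), $h_1$ is bounded. Define
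$$\varphi_1=(g_1+g_2)/\sqrt2,\qquad\varphi_2=g_3,\qquad\varphi_l=\sqrt{n/|J_l|}\,1_{J_l}\quad(3\le l\le s).$$
These vectors have disjoint supports, norm $\sqrt n$, and entries $O(\sqrt s)$.

The discrete cosine basis of $\mathbb R^s$ is orthonormal, has a constant first vector, and has entries at most $\sqrt{2/s}$ in absolute value. Rotating its first three vectors within their span gives an orthonormal basis $u_1,\dots,u_s$ with $\|u_l\|_\infty\le\sqrt{6/s}$ for all $l$, and with $u_l'z=-\sqrt{s/3}$ for $l\le3$. Set $X_1=\sum_l\varphi_lu_l'$. Its entries are bounded, and $\Sigma_{11}=I$.

*The inactive columns.* Set
$$x_{s+1}=(\sqrt2g_2-g_3)/\sqrt3\ \text{ in case (a)},\qquad x_{s+1}=(g_2-g_1)/\sqrt2\ \text{ in case (b)}.$$
Then $\theta_{s+1}=(u_1-u_2)/\sqrt3$ in case (a), so that $\theta_{s+1}'z=0$. In case (b), $\theta_{s+1}=0$.

The remaining columns vanish off $G_0$. On $G_0$ their entries are independent and equal $\pm\sqrt{n/N}$ with equal probability. These columns have $\theta_j=0$, and the whole design satisfies (A2).

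Given $\varepsilon$, the variables $x_j'\mathrm{sign}(\varepsilon)$ with $j>s+1$ are independent. By Lemma 1(ii), each is at least $nr_n$ with probability $p^{-1/2+o(1)}$. So with probability tending to one,
$$\max_{j>s+1}|x_j'\mathrm{sign}(\varepsilon)|\ge nr_n. \tag{6.10}$$
By Fubini's theorem and Markov's inequality, the same holds conditionally on the design for all but a vanishing fraction of its realizations. Fix such a realization.

We work on the event that (6.10) holds and that, for $k=1,2$, the empirical distribution function of the errors in $G_k$ is uniformly within $(\log p)^{1/4}|G_k|^{-1/2}$ of $F$. By Lemma 1(iii), its probability tends to one. It involves neither $\lambda_n$ nor $\beta_0$.

*The contradiction.* Suppose that $\beta=_s\beta_0$ minimizes $L_n$. Then some sign vector $a$ of $y-X\beta$ satisfies $X_1'a=\lambda_nz$ and $\|X'a\|_\infty\le\lambda_n$. On $G_0$ we have $a_i=\mathrm{sign}(\varepsilon_i)$, so (6.10) forces $\lambda\ge r_n$.

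With $\Lambda=\lambda_n\sqrt{s/3}$, we have $\varphi_l'a=u_l'X_1'a=-\Lambda$ for $l\le3$. The equation for $l=3$ gives
$$\Lambda\le\|\varphi_3\|_1\le n/\sqrt s,\qquad\text{so}\qquad sr_n\le s\lambda\le\sqrt3. \tag{6.11}$$
This is already a contradiction in case (b) when $\alpha\ge1$.

In case (a), the equality $\varphi_1'a=\varphi_2'a$ gives $x_{s+1}'a=(g_2-g_1)'a/\sqrt6$. Thus in both cases
$$|(g_2-g_1)'a|\le\sqrt6\,\lambda_n. \tag{6.12}$$

For $k=1,2$, the vector $X(\beta-\beta_0)$ equals $h_kv$ on $G_k$, where $v=u_1'(\beta_{A_1}-\beta_{10})/\sqrt2$. By the bound on the empirical distribution functions, there are numbers $q_k\in[2F(h_kv-)-1,\,2F(h_kv)-1]$ such that
$$g_k'a=-nq_k/h_k+O\big(\sqrt n(\log p)^{1/4}\big)=-nq_k/h_k+o(\lambda_n).$$
The equation $\varphi_1'a=-\Lambda$ becomes
$$q_1/h_1+q_2/h_2=(\sqrt2+o(1))\Lambda/n. \tag{6.13}$$

It follows that $v>0$ and $q_1,q_2\ge0$. By (6.11) and (6.13), $q_1\le2h_1/\sqrt s<\psi(t_0)$. Hence $h_2v\le h_1v<t_0$ and $q_k=\psi(h_kv)$. Now (2.1) and (6.13) give $v\ge\Lambda/(8f_0n)$.

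The linear parts of $q_1/h_1$ and $q_2/h_2$ cancel. By (3.3) and the choice of $h_0$,
$$\Big|\frac{q_1}{h_1}-\frac{q_2}{h_2}\Big|\ge v^{1+\alpha}(L_1h_1^\alpha-L_2h_2^\alpha)\ge\tfrac12L_1h_1^\alpha v^{1+\alpha}.$$
By (6.12), the left side is $O(\lambda)$. Since $v\ge c\lambda\sqrt s$ and $\lambda\ge r_n$, we obtain
$$s^{1+\alpha}h_1^{2\alpha}r_n^{2\alpha}=O(1).$$
This contradicts the hypothesis in case (a), and also in case (b) when $\alpha<1$.

*The sparse Riesz condition.* Let $p=n$. The matrix $\Sigma$ is block diagonal. Its first block, of order $s+1$, has all its eigenvalues within $\sqrt{2/3}$ of 1. With probability tending to one, the second block has bounded norm by Lemma 1(iv), and off-diagonal entries $O(r_n)$ by Hoeffding's inequality. We may fix a realization that has these properties as well. Then $\Sigma$ has bounded norm. By Gershgorin's theorem, its principal submatrices of order $O(n^{c_1})$, with $c_1<1/2$, have eigenvalues bounded away from zero. This is condition (C4) of Gao and Huang (2010). ∎

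**Proof of Theorem 5.** The assumptions give $s=o(n)$ and $\log p=o(n)$. Since the errors have a density, almost surely any set of rows of $X_1$ on which $\varepsilon$ can be fitted exactly is linearly independent. So at most $s$ residuals vanish, and the certificate, when it exists, is a uniquely determined function of $(X_1,\varepsilon)$.

*Part (a): boundedness.* Let $\xi$ be a row of $X_1$. By the central limit theorem and uniform integrability, $\nu_s=E|\xi'z|/\sqrt s\to\sqrt{2/\pi}$. By symmetry, $E[\mathrm{sign}(\xi'z)\xi]=\nu_sz/\sqrt s$, so
$$E|\xi'd|\ge\nu_s|z'd|/\sqrt s .$$
Since $E(\xi'd)^4\le C\|d\|_2^4$, Hölder's inequality gives $E|\xi'd|\ge c\|d\|_2$. Moreover $\lambda\sqrt s\to\kappa\sqrt{2\gamma}<\sqrt{2/\pi}$. Together these give $E|\xi'd|+\lambda z'd\ge c\|d\|_2$ for large $n$.

By symmetrization and Lemma 1(i),
$$E\sup_{\|d\|_2\le1}\big|n^{-1}\|X_1d\|_1-E|\xi'd|\big|\le4\sqrt{s/n}\to0 .$$
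With Lemma 1(iv), there are thus constants $k_1,k_2>0$ such that, with probability tending to one, all $d$ satisfy
$$\|X_1d\|_1+\lambda_nz'd\ge k_1n\|d\|_2,\qquad\|X_1d\|_2\le k_2\sqrt n\|d\|_2 .$$

Let $Y$ be any vector with $\|Y-\varepsilon\|_\infty\le1$, and let $N_M=\#\{i:|\varepsilon_i|>M\}$. The inequality $|Y_i-\tau|-|Y_i|\ge|\tau|-2\min(|\tau|,|Y_i|)$ gives
$$\|Y-X_1d\|_1-\|Y\|_1+\lambda_nz'd\ge\big(k_1n-2k_2\sqrt{nN_M}\big)\|d\|_2-2n(M+1). \tag{6.14}$$
Choose the constant $M$ so that the coefficient of $\|d\|_2$ exceeds $k_1n/2$ with probability tending to one. Let $\mathcal E$ be the intersection of these events. On $\mathcal E$, (6.14) is positive whenever $\|d\|_2\ge R_0:=4(M+1)/k_1$. In particular, $H$ has a minimizer.

*Part (a): the coordinatewise bound.* Fix $j\in A_1$ and put $h=A\lambda$, where $A$ is chosen below. For large $n$, $hb_0\le1$. Let $Z$ be $X_1$ without column $j$, and condition on $Z$.

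Apply Lemma 3 with $V_i=(\varepsilon_i,x_{ij})$, $Y_i=\varepsilon_i-hx_{ij}$, and $Q(d)=\lambda_nz_{-j}'d$ on $\{\|d\|_2\le R_0\}$. On $\mathcal E$ the constraint is inactive by (6.14). So there is a sign vector $a$ of $Y-t$ with $Z'a=\lambda_nz_{-j}$. As before, it is almost surely unique, and at most $s$ of the $\sigma_i$ vanish. When no such vector exists, put $a=\sigma$. In either case $a$ is a function of $(Z,\bar d,\sigma)$.

Let $m_i$ be the conditional mean of $x_{ij}$ given by Lemma 3. It is also a function of $(Z,\bar d,\sigma)$. Reveal this triple first and then $V_1,\dots,V_n$. The variables $a_i(x_{ij}-m_i)$ are then martingale differences. By Azuma's inequality, with probability at least $1-p^{-2}$,
$$x_j'a\le\sum_ia_im_i+2b_0\sqrt{n\log p}. \tag{6.15}$$

To treat the indices with $\sigma_i\ne0$, define
$$g(\tau)=E\big[x_{ij}\{F(\tau+hx_{ij})-F(\tau)\}\big]\ge0 .$$
Then $E[x_{ij}1\{\pm(Y_i-\tau)>0\}]=\mp g(\tau)$, and so $-a_im_i\ge g(t_i)$. On $\mathcal E$ we have $\|t\|_2\le k_2R_0\sqrt n$. Hence at least $3n/4-s\ge n/2$ of these indices have $|t_i|\le2k_2R_0$. For them $g(t_i)\ge hf_{\min}$, where $f_{\min}>0$ is the minimum of $f$ on $\{|\tau|\le2k_2R_0+1\}$. This constant does not depend on $A$.

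For the indices with $\sigma_i=0$ we have $m_i=m(Y_i)$, where $m(Y_i)=E[x_{ij}\mid Y_i]$. Given $|x_{ij}|=u$, the second moment of $E[x_{ij}\mid Y_i,|x_{ij}|]$ is
$$\frac{u^2}2\int\frac{\{f(\tau+hu)-f(\tau-hu)\}^2}{f(\tau+hu)+f(\tau-hu)}\,d\tau\le u^2\int\big\{\sqrt{f(\tau+hu)}-\sqrt{f(\tau-hu)}\big\}^2d\tau\le u^4h^2I_f .$$
The last step uses $\int\{(\sqrt f)'\}^2=I_f/4$. By Jensen's inequality, $Em(Y_i)^2\le b_0^4h^2I_f$. The variables $m(Y_i)^2/b_0^2$ are independent and lie in $[0,1]$. So Chernoff's bound gives, with probability at least $1-p^{-2}$,
$$\sum_im(Y_i)^2\le2nb_0^4h^2I_f+2b_0^2\log p=O(\log p).$$
By the Cauchy–Schwarz inequality, these indices contribute $O(\sqrt{s\log p})=o(\lambda_n)$ to the sum in (6.15).

Combining the bounds, on $\mathcal E$ and outside an event of probability at most $2p^{-2}$,
$$-x_j'a\ge\big(Af_{\min}/2-2b_0-o(1)\big)\lambda_n>\lambda_n$$
when $A$ is a large enough constant. For every $d\in\mathbb R^s$,
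$$H(d)\ge a'(\varepsilon-X_1d)+\lambda_nz'd=a'\varepsilon+d_j(\lambda_nz_j-x_j'a),$$
with equality at $d_j=h$, $d_{-j}=\bar d$. The coefficient of $d_j$ is positive, so every minimizer of $H$ has $d_j\le h$.

The same argument with $-h$ gives $d_j\ge-h$. A union bound over the $2s$ cases shows that $\|\tilde d\|_\infty\le A\lambda$ with probability tending to one. Since $b_{n1}>A\lambda$, this implies $\tilde\beta=_s\beta_0$.

*Part (a): the inactive columns.* These are independent of the certificate $a$ of $H$. By Bernstein's inequality,
$$P(|x_j'a|\ge\lambda_n\mid X_1,\varepsilon)\le2\exp\Big(-\frac{\lambda_n^2}{2n+2b_0\lambda_n/3}\Big)=p^{-\kappa^2+o(1)} .$$
A union bound and Lemma 2(i) complete the proof of (a).

*Part (b).* Fix $\eta\in(0,1)$ with $\eta^2\gamma>1/\pi$. Condition on a value of $(X_1,\varepsilon)$ for which the certificate exists. The variables $x_j'a$, $j\notin A_1$, are independent. Each is a sum of $n-s$ independent copies of $x_{11}$ and an independent symmetric remainder. By Lemma 1(ii), each is at least $\eta\sqrt{2n\log p}$ with probability at least $p^{-\eta^2+o(1)}$. So their maximum reaches this level with probability tending to one.

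Outside an event of vanishing probability, Lemma 2(ii) therefore shows that $\hat\beta_n=_s\beta_0$ requires $\lambda_n\ge\eta\sqrt{2n\log p}$. It also requires
$$\lambda_ns=z'X_1'a\le\|X_1z\|_1=(1+o_P(1))\,n\sqrt{2s/\pi},$$
where the last step is Chebyshev's inequality. The two requirements together give $\eta^2n^{-1}s\log p\le(1+o_P(1))/\pi$. The probability of this inequality tends to zero. ∎
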